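# Zeroth-Order Variance Reduction without Randomness: Deterministic Algorithms and a Tight Query–Communication Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study composite finite sums in $\mathbb R^d$ whose $M=nm$ smooth convex components are held by $n$ agents and accessed through function values. With a gradient oracle, accelerated variance reduction provably requires randomization. We show that with a value oracle it does not. For condition number $\kappa$ and $d\ge\min\{m,\kappa\}$, a deterministic method needs $\widetilde{\mathcal O}(d(m+\sqrt{m\kappa})\log(1/\epsilon))$ values per agent and $\widetilde{\mathcal O}(\sqrt\kappa\log(1/\epsilon))$ averaging rounds. We then determine, in high dimension and up to logarithms, which total query counts $Q$ and round counts $R$ deterministic algorithms can achieve when information passes between components only between rounds. They are those with $Q\gtrsim d(M+\sqrt{M\kappa})$, $R\gtrsim\sqrt\kappa$ and $QR\gtrsim Md\kappa$. Randomized methods beat the last inequality by a factor of up to $\sqrt M$. Finally, if only the sum is convex, deterministic algorithms need $\Omega(Md\sqrt\kappa)$ values.

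## 1 Introduction

Consider $n$ agents on a connected graph that solve

$$
\min_{x\in\mathbb R^d}\ h(x):=\frac1M\sum_{j=1}^M f_j(x)+\psi(x),\qquad M=nm. \tag{1}
$$

Each agent can evaluate $m$ of the smooth convex functions $f_j$, and all agents know the convex regularizer $\psi$.

Zhang and Tang [1] solve (1) with a table of component-gradient estimates that is updated at random. Their method, Distributed ZIVR, uses $\widetilde{\mathcal O}(d(m+\kappa)\log(1/\epsilon))$ values per agent. They list acceleration and the merely convex case as future work. Their benchmark is the usual one: the first-order complexity multiplied by $d$.

For first-order methods, the random sampling cannot be removed. Woodworth and Srebro [2] proved that in high dimension deterministic algorithms need $\Omega(M\sqrt\kappa)$ component calls, while $\widetilde{\mathcal O}(M+\sqrt{M\kappa})$ calls suffice with randomization [3]. The benchmark therefore predicts that no deterministic zeroth-order method improves on accelerated descent with full finite-difference gradients, which costs $Md\sqrt\kappa$.

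We show that this prediction is false. Renewing a table entry costs about $d$ values, but for a convex component *one* value certifies how stale the entry is. This check can replace random sampling. Determinism still has a price, which is paid in communication, and we determine it.

**Challenges.**

- Stochastic gradient estimators are analyzed through unbiasedness, which has no deterministic counterpart.
- Entries renewed at the same time may all reveal the same direction. Renewing them one by one avoids this but appears to require communication after each renewal.
- A lower bound must withstand exact real answers and far more than $d$ queries, so hidden directions cannot be kept orthogonal to all queries.

### 1.1 Main Contributions

1. **Deterministic accelerated variance reduction** (Theorem 1, Corollary 1). For $d\ge\min\{m,\kappa\}$, our method attains $d$ times the accelerated randomized first-order rate per agent, with a near-optimal number of rounds. It improves both complexity bounds of [1] and covers merely convex problems.
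2. **The deterministic query–round frontier** (Theorem 2, Corollary 2). We prove $QR=\Omega(Md\kappa)$ and match it along the whole curve. With one component per agent, the lower bound allows arbitrary local computation and arbitrary messages.
3. **The role of convexity** (Theorem 3). If the components are smooth and only their sum is convex, the predicted bound $\Omega(Md\sqrt\kappa)$ does hold.

### 1.2 Related Works

**Randomized variance reduction.** Accelerated first-order methods include Katyusha [3] and the decentralized methods of [4, 5]. Accelerated zeroth-order finite-sum methods appear in [6, 7]. To our knowledge, no deterministic method was known to attain $d$ times these first-order rates.

**Tables of minorants and greedy selection.** Our algorithm builds on several known ideas.

- Tables of lower models and their dual analysis come from SDCA and MISO [8, 9, 10].
- Selection by componentwise duality gaps is used in [11, 12], deterministically in [12].
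- The outer loop is an inexact accelerated proximal point method [10, 13].
- The communication step is a Peaceman–Rachford reflection [14]. Its energy accounting follows the wave variables of [15], and the use of local steps is in the spirit of [16].

**Lower bounds.** Exact-value lower bounds for a single convex function are proved in [17, 18, 19], and [20] studies the price of determinism for a single nonconvex function. Our hard instances use chains split between components [2, 21], with flat regions as in [2]. Fixing a hidden vector only after a batch of queries is a resisting-oracle device; the closest use we know is [18]. The new step is to let many components share one hidden direction, each through its own projection.

**Table 1.** Strongly convex costs, with logarithms omitted and $d\ge\min\{m,\kappa\}$. Here $1-\rho$ is the spectral gap of a mixing matrix and $\Delta$ is the graph diameter. "FD" means that gradients are replaced by finite differences.

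| Method | Deterministic | Values per agent | Neighbor exchanges |
|---|---|---|---|
| Distributed ZIVR–Cheb [1] | No | $d(m+\kappa)$ | $d(m+\kappa)+\sqrt{d(m+\kappa)/(1-\rho)}$ |
| Accelerated VR-EXTRA [4], FD, $\psi=0$ | No | $d(m+\sqrt{m\kappa})$ | $\sqrt{\kappa/(1-\rho)}$ |
| Restarted FISTA [22], FD | Yes | $dm\sqrt\kappa$ | $\Delta\sqrt\kappa$ |
| **Corollary 1** | Yes | $d(m+\sqrt{m\kappa})$ | $\Delta\sqrt\kappa$ |

### 1.3 Notations

Norms are Euclidean, and $t_+=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz on $\mathbb R^d$. The set of components of agent $i$ is $\mathcal J_i$. For a family $(g_j)_{j\le M}$, we write $g$ for its average and $g_{(i)}$ for its average over $\mathcal J_i$. The symbol $\widetilde{\mathcal O}$ hides logarithmic factors.

## 2 Problem Formulation

**Assumption 1.** Each $f_j$ is convex and $L$-smooth. The function $\psi$ is proper, closed and convex, and agents can evaluate it and its proximal map. A point $x^0$ and a radius $D$ are known such that some minimizer $x^*$ of $h$ satisfies $\|x^*-x^0\|\le D$.

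A *query* returns one exact value $f_j(x)$ at any $x\in\mathbb R^d$. An algorithm runs in *rounds*. In each round the agents query their own components and then exchange information globally. A deterministic algorithm may use arbitrary measurable rules. We write $Q$ and $R$ for its worst-case total numbers of queries and rounds.

On a spanning tree, an exact average takes at most $2\Delta$ neighbor exchanges. Moreover, $\Delta=\mathcal O(\log n/\sqrt{1-\rho})$, because a Chebyshev polynomial of that degree in the mixing matrix has only positive entries.

Call an algorithm *separated* if its queries to a component never depend on answers that other components gave in the same round. This includes:

- every algorithm, when $m=1$;
- for any $m$, every algorithm that fixes a batch of queries at the start of each round, such as Distributed ZIVR or mini-batch Katyusha;
- every sequential algorithm, if each query is counted as a round.

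## 3 Our Algorithm

The method has one tuning parameter, an integer $\theta\ge1$. For a target accuracy $0<\epsilon\le LD^2$, set

$$
A=\frac{LD^2}{\epsilon},\quad \nu=\frac{\epsilon}{D^2},\quad \bar L=2L,\quad \lambda=\frac{8\bar L}{\theta},\quad N=\Big\lceil12\sqrt{A/\theta}\Big\rceil,\quad \eta=\frac{\epsilon}{96\,\theta N}.
$$

The functions $F_j=f_j+\frac\nu2\|\cdot-x^0\|^2$ are $\bar L$-smooth and $\nu$-strongly convex.

### 3.1 Construction of the Table

Let $g$ be the coordinatewise forward-difference gradient of $F_j$ at $x$, with radius $\beta=\sqrt{2\nu\eta/d}\,/L$. Then $\|g-\nabla F_j(x)\|^2\le dL^2\beta^2=2\nu\eta$. By strong convexity, the *cut*

$$
c_{j,x}(z)=F_j(x)-\eta+\langle g,z-x\rangle
$$

satisfies $c_{j,x}\le F_j$ on all of $\mathbb R^d$.

A *table* is a family of affine functions $\ell_j\le F_j$. It is updated as follows.

> **Algorithm 1: Refresh$(\mathcal J,x)$.** The index set $\mathcal J$ has at least $\theta$ elements. It is split into $\lceil|\mathcal J|/\theta\rceil$ fixed groups of size at most $\theta$.
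> 1. For each $j\in\mathcal J$, compute $e_j=F_j(x)-\ell_j(x)$ with one query.
> 2. In each group, take the first index $j$ with the largest $e_j$. If $e_j>3\eta$, replace $\ell_j$ by $c_{j,x}$.

One call uses at most $|\mathcal J|(1+2d/\theta)$ queries.

### 3.2 Improving the Table

Fix a center $y$, and let $\Omega=\psi+\frac\lambda2\|\cdot-y\|^2$. For a table with average $\ell$, define

$$
\Gamma(\ell)=\min(\ell+\Omega),\qquad x(\ell)=\arg\min(\ell+\Omega)=\operatorname{prox}_{\psi/\lambda}(y-\nabla\ell/\lambda).
$$

We use two ways of raising $\Gamma$.

A **Sync improvement**, for $\theta\le M$, is the call Refresh$(\{1,\dots,M\},x(\ell))$. It is separated and takes two rounds.

A **Local improvement**, for $\theta\le m$, performs many refreshes between exchanges.

> **Algorithm 2: Local improvement of a table $\ell^0$.** Translate coordinates so that $x(\ell^0)=0$. Set $T=\lceil\sqrt\theta\rceil$, $\Psi=\ell^0+\Omega-\Gamma(\ell^0)$ and $a_i=p_i=0$. At every moment, let
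> $$\Phi_i(z)=\ell_{(i)}(z)-\ell^0_{(i)}(z)+\Psi(z)+\langle p_i,z\rangle,\qquad V=\frac1n\sum_i\min\Phi_i .$$
> Run $T$ rounds of the following.
> 1. Each agent repeats $T$ times:
> $$x_i\leftarrow\arg\min_z\Big\{\Phi_i(z)+\frac{\lambda}{2T}\|z-a_i\|^2\Big\},\qquad p_i\leftarrow p_i+\frac\lambda T(x_i-a_i),\qquad \text{Refresh}(\mathcal J_i,x_i).$$
> 2. Let $\bar x_i$ be the mean of these $T$ points, and let $b_i=2\bar x_i-a_i$. Set $a_i\leftarrow\frac2n\sum_{i'}b_{i'}-b_i$ and record $V$.
>
> Return the entrywise average of $\ell^0$ and the table at the end of the round with the largest $V$.

Each minimization is one proximal step for $\psi$. Each exchange averages $\mathcal O(d)$ numbers.

### 3.3 Acceleration

Let $q=1/(2\theta)$ for Sync improvements and $q=1/116$ for Local improvements.

> **Algorithm 3.** Set $w^0=x^0$. For $k=0,\dots,N-1$:
> 1. Set $\alpha_k=2/(k+2)$ and $y=(1-\alpha_k)x^k+\alpha_kw^k$.
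> 2. Set $\ell_j=c_{j,y}$ for all $j$, then apply $\lceil q^{-1}\log(3\theta^3)\rceil$ improvements.
> 3. Set $x^{k+1}=x(\ell)$ and $w^{k+1}=w^k+(x^{k+1}-y)/\alpha_k$.

Unlike Distributed ZIVR, this method uses full-coordinate differences, periodic table rebuilds and exact averaging. All of these are included in the costs below.

## 4 Convergence Results and Lower Bounds

**Theorem 1 (Deterministic variance reduction).** Under Assumption 1, Algorithm 3 satisfies $h(x^N)-h(x^*)\le\epsilon$.

- (a) With Sync improvements and $\theta\le M$, it is separated, and
$$Q=\mathcal O\big(M(d+\theta)(1+\sqrt{A/\theta})\log2\theta\big),\qquad R=\mathcal O\big((\theta+\sqrt{\theta A})\log2\theta\big).$$
- (b) With Local improvements and $\theta\le m$, each agent makes $\mathcal O\big(m(d+\theta)(1+\sqrt{A/\theta})\log2\theta\big)$ queries, and
$$R=\mathcal O\big((\sqrt\theta+\sqrt A)\log2\theta\big).$$

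**Corollary 1 (Oracle and communication costs).** Suppose also that $h$ is $\mu$-strongly convex, with $\kappa=L/\mu\ge1$. Let $\theta=\min\{m,d,\lceil\kappa\rceil\}$ and $\Lambda=\log(2\theta)\log(2+D^2/\epsilon)$. A deterministic algorithm finds $x$ with $\|x-x^*\|^2\le\epsilon$ using

$$
\mathcal O\big((dm+d\sqrt{m\kappa}+m\sqrt{d\kappa})\Lambda\big)\ \text{queries per agent}\qquad\text{and}\qquad\mathcal O(\Delta\sqrt\kappa\,\Lambda)\ \text{neighbor exchanges}.
$$

If $d\ge\min\{m,\kappa\}$, the query bound is $\mathcal O(d(m+\sqrt{m\kappa})\Lambda)$.

The lower bounds concern the **halving problem**. Here $\psi=0$, $x^0=0$, $\|x^*\|\le D$, and every component is $L$-smooth and $\mu$-strongly convex. The output $\hat x$ must satisfy $h(\hat x)-h(x^*)\le\mu D^2/8$. By rescaling, $L$, $\mu$ and $D$ matter only through $\kappa=L/\mu$. Taking $\mu=8\epsilon/D^2$ transfers the bounds to the setting of Theorem 1, with $\kappa=A/8$, whenever $A\ge8$.

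**Theorem 2 (Query–round tradeoff).** There are absolute constants $c,C>0$ with the following property. Let $M\ge2$, and suppose that a separated deterministic algorithm solves the halving problem with $Q$ queries in $R$ rounds. Then $Q\ge Md$. If moreover $d\ge C\kappa^{3/2}\log Q$, then

$$
\min\Big\{R,\frac{Q}{Md}\Big\}\cdot\min\Big\{R,\frac Qd\Big\}\ \ge\ c\,\kappa. \tag{2}
$$

**Corollary 2 (The deterministic frontier).** Consider separated deterministic algorithms for the halving problem, and the conditions

$$
Q\ge Md,\qquad Q\ge d\sqrt{M\kappa},\qquad R\ge\sqrt\kappa,\qquad QR\ge Md\kappa. \tag{3}
$$

Under the hypotheses of Theorem 2, they are necessary up to constant factors. Conversely, if $(Q,R)$ satisfies (3) and $d\ge\min\{M,\kappa\}$, then $\mathcal O(Q\log 2M)$ queries in $\mathcal O(R\log2M)$ rounds suffice.

**Theorem 3 (Convexity of the components is needed).** Modify the halving problem so that the components are only $L$-smooth, while their average is $\mu$-strongly convex. There are absolute constants $c,C>0$ such that, if $M\ge2$ and $d\ge C\kappa^{3/2}\log Q$, every deterministic algorithm for this problem has $Q\ge c\,Md\sqrt\kappa$.

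**Remark 1 (What randomness buys).** With mini-batch size $b$, Katyusha uses $\widetilde{\mathcal O}(M+b\sqrt\kappa+\sqrt{M\kappa})$ component gradients, in a $1/b$ fraction as many iterations [3]. Its updates are Lipschitz, so sufficiently fine finite differences can replace the gradients. For $M\le\kappa$ and $b=\lceil\sqrt M\rceil$, this gives

$$
Q=\widetilde{\mathcal O}(d\sqrt{M\kappa}),\qquad R=\widetilde{\mathcal O}(\sqrt\kappa).
$$

By Corollary 2, a separated deterministic algorithm can match either number. It must then exceed the other by a factor $\sqrt M$, up to logarithms.

**Remark 2 (Unrestricted local computation).** Let $n\ge2$ and take any deterministic algorithm, separated or not. Apply Theorem 2 once with each query counted as a round. Apply it again with $n$ components, by making the components of each agent identical. Under the dimension condition,

$$
R=\Omega(\sqrt\kappa),\qquad Q/n=\Omega\big(d\,(m+\sqrt{m\kappa/n}+\kappa/R)\big).
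$$

Thus, for halving, the round count behind Corollary 1 is optimal up to logarithms. At that round count, its query cost is optimal up to logarithms when either $m$ or $n$ is bounded.

## 5 Analysis

### 5.1 Proof Setup and Auxiliary Lemmas

A nonnegative $\bar L$-smooth function $H$ satisfies

$$
\|\nabla H(x)\|^2\le2\bar LH(x),\qquad H(z)\le2H(x)+\bar L\|z-x\|^2. \tag{4}
$$

Both inequalities follow from the quadratic upper bound at $x$. For $H=F_j-\ell_j$, the first says that one value bounds the error in the stored slope.

**Lemma 1 (Greedy refresh).** Let $\ell_{\mathcal J}$ be the table average over $\mathcal J$, and let $\Omega'$ be proper, closed and $\lambda$-strongly convex. Let $x$ minimize $\ell_{\mathcal J}+\Omega'$, and let $E$ be the average over $\mathcal J$ of $e_j=F_j(x)-\ell_j(x)$. Then Refresh$(\mathcal J,x)$ raises $\min(\ell_{\mathcal J}+\Omega')$ by at least $(E-3\eta)_+/(2\theta)$.

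*Proof.* Write $J=|\mathcal J|$. Let $\mathcal S$ be the set of replaced indices, so that $|\mathcal S|\le2J/\theta$. For $j\in\mathcal S$, the affine function $c_{j,x}-\ell_j$ equals $e_j-\eta$ at $x$. Applying (4) to $F_j-\ell_j$ and $F_j-c_{j,x}$ shows that its slope $v_j$ satisfies $\|v_j\|^2\le4\bar L(e_j+\eta)$.

By strong convexity, the minimum rises by at least

$$
\frac1J\sum_{\mathcal S}(e_j-\eta)-\frac1{2\lambda}\Big\|\frac1J\sum_{\mathcal S}v_j\Big\|^2
\ \ge\ \frac1J\sum_{\mathcal S}\Big[(e_j-\eta)-\frac{4\bar L}{\lambda\theta}(e_j+\eta)\Big]
=\frac1{2J}\sum_{\mathcal S}(e_j-3\eta).
$$

Each group has at most $\theta$ members, so the last sum is at least $\theta^{-1}\sum_{\mathcal J}(e_j-3\eta)_+\ge J(E-3\eta)_+/\theta$. ∎

Define the *slack* of a table as $S=\min(F+\Omega)-\Gamma(\ell)\ge0$, and let $E=(F-\ell)(x(\ell))$. Then

$$
S\le E\le2\theta S+3\eta. \tag{5}
$$

The first inequality follows by evaluating $F+\Omega$ at $x(\ell)$. The second follows from Lemma 1, since no refresh can raise $\Gamma$ by more than $S$.

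**Lemma 2 (Contraction).** An improvement of either kind turns slack $S$ into slack $S'$ with $S'-6\eta\le(1-q)(S-6\eta)$.

For Sync improvements, this follows from Lemma 1 and $S\le E$. Local improvements are treated in Appendix A.1.

**Lemma 3 (Inexact proximal step).** Let $\tilde h=F+\psi$. After step 2 of Algorithm 3, the point $x=x(\ell)$ satisfies, for all $z$,

$$
\tilde h(x)\le\tilde h(z)+\frac\lambda2\|z-y\|^2-\frac\lambda2\|z-x\|^2+24\theta\eta. \tag{6}
$$

*Proof.* Let $\hat x$ minimize $F+\Omega$, and let $r=\|\hat x-y\|$. For the initial table $\ell^0$, the function $H=F-\ell^0$ is nonnegative and $H(y)=\eta$. The $\lambda$-strongly convex function $\ell^0+\Omega$ has the subgradient $-\nabla H(\hat x)$ at $\hat x$. By (4), the initial slack is therefore at most

$$
H(\hat x)+\frac{\|\nabla H(\hat x)\|^2}{2\lambda}\le\Big(1+\frac\theta8\Big)(2\eta+\bar Lr^2)\le\theta^2\Big(3\eta+\frac{\lambda r^2}4\Big).
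$$

By Lemma 2, the final slack satisfies $S\le6\eta+(3\eta+\lambda r^2/4)/(3\theta)$.

Strong convexity of $\ell+\Omega$, together with $\ell\le F$, gives $\frac\lambda2\|x-\hat x\|^2\le S$. Hence $\frac\lambda2\|x-y\|^2\ge\frac\lambda4r^2-S$. With (5),

$$
E-\frac\lambda2\|x-y\|^2\le3\theta S+3\eta-\frac\lambda4r^2\le24\theta\eta .
$$

Thus $\Gamma(\ell)=\tilde h(x)-E+\frac\lambda2\|x-y\|^2\ge\tilde h(x)-24\theta\eta$. It remains to combine this with

$$
\tilde h(z)+\tfrac\lambda2\|z-y\|^2\ge(\ell+\Omega)(z)\ge\Gamma(\ell)+\tfrac\lambda2\|z-x\|^2.\qquad ∎
$$

### 5.2 Proof of Theorem 1

Let $\tilde x$ minimize $\tilde h$. Comparing $\tilde h(\tilde x)$ with $\tilde h(x^*)$ gives $\|\tilde x-x^0\|\le D$. Put $\delta_k=\tilde h(x^k)-\tilde h(\tilde x)\ge0$, and apply (6) at $z=(1-\alpha_k)x^k+\alpha_k\tilde x$:

$$
\delta_{k+1}\le(1-\alpha_k)\delta_k+\frac{\lambda\alpha_k^2}2\big(\|\tilde x-w^k\|^2-\|\tilde x-w^{k+1}\|^2\big)+24\theta\eta .
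$$

For $k=0$ the first term is absent. Divide by $\alpha_k^2$, use $(1-\alpha_k)/\alpha_k^2\le1/\alpha_{k-1}^2$, and sum over $k$. This gives

$$
\delta_N\le\frac{2\lambda D^2}{(N+1)^2}+24N\theta\eta\le\frac\epsilon2.
$$

Since $h\le\tilde h$ and $\tilde h(\tilde x)\le\tilde h(x^*)\le h(x^*)+\epsilon/2$, the accuracy claim follows.

There are $N=\mathcal O(1+\sqrt{A/\theta})$ outer iterations. Each rebuilds the table with $d+1$ queries per component.

- In case (a), it then makes $\mathcal O(\theta\log2\theta)$ improvements. Each costs two rounds and at most $M(1+2d/\theta)$ queries.
- In case (b), it makes $\mathcal O(\log2\theta)$ improvements. Each costs $\mathcal O(\sqrt\theta)$ rounds and at most $T^2m(1+2d/\theta)=\mathcal O(m(d+\theta))$ queries per agent.

Multiplying gives the stated bounds. ∎

The corollaries are proved in Appendix A.3.

### 5.3 Tools for the Lower Bounds

Fix integers $1\le K\le U$, and put

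$$
\delta=\frac1{4K},\qquad\phi(t)=\frac12(t-\delta)_+^2 .
$$

If $z_0=1$ and $z_K\le\delta/2$, Jensen's inequality gives

$$
\sum_{r=1}^K\phi(z_{r-1}-z_r)\ge K\phi\Big(\frac7{8K}\Big)\ge\frac1{6K}. \tag{7}
$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,8]$ and $0$ on $[9,\infty)$. The next lemma makes distant queries uninformative.

**Lemma 4 (Localization).** There are absolute constants $C_1,L_0\ge1$ with the following property. Let $G$ be $40$-smooth with $|G(0)|\le40$ and $\|\nabla G(0)\|\le40$, and let $0<\mu\le1$. Then

$$
\mathcal LG(x)=\chi(\|x\|^2/U)\,G(x)+C_1\big(\|x\|-\sqrt{2U}\big)_+^2+\frac\mu2\|x\|^2
$$

is $L_0$-smooth. If $G$ is convex, then $\mathcal LG$ is $\mu$-strongly convex.

Draw $u_1,\dots,u_U$ independently from $\mathcal N(0,I/d)$, and put $x^\circ=\sum_su_s$. A vector is *created from $u_s$* if it has the form

$$
v=\frac{d}{\operatorname{rank}P}\,Pu_s,
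$$

where $P$ is an orthogonal projection of rank at least $d/2$. The list of projections used with $u_s$ must be determined by $u_1,\dots,u_{s-1}$.

**Lemma 5 (Shared directions).** Suppose that at most $Q$ vectors are created from each $u_s$, where $Q\ge\max\{U,2\}$. Let $X_s$ be a set of at most $Q+1$ points of norm at most $3\sqrt U$, determined by $u_1,\dots,u_{s-1}$. There is an absolute constant $C_2$ such that, if $d\ge C_2K^2U\log Q$, the following hold together with positive probability.

1. $\|x^\circ\|^2\le2U$, and $|\langle v,x^\circ\rangle-1|\le\delta/2$ for every created $v$.
2. $|\langle v,x\rangle|\le\delta/2$ whenever $v$ is created from $u_s$ and $x\in X_s$.
3. $\|v\|^2\le3$ for every created $v$, and $|\langle v,v'\rangle|\le1/K$ whenever $v$ and $v'$ come from different $u_s$.

Both lemmas are proved in Appendix A.2. By item 3 and Gershgorin's theorem, any $K$ or fewer vectors from distinct $u_s$ satisfy

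$$
\textstyle\sum vv^\top\preceq4I. \tag{8}
$$

We use the scaling $L=L_0$, $\mu=L_0/\kappa$ and $D^2=2U$. The required accuracy is then $\mu U/4$.

**Lemma 6 (Failure criterion).** Suppose that $h=\mathcal LG$, where $G\ge0$, $G(x^\circ)=0$ and $\|x^\circ\|^2\le2U$. Suppose that $\hat x$ satisfies $\|\hat x\|^2\ge8U$ or $G(\hat x)\ge1/(36K)$. If $45L_0KU<\kappa$, then $\|x^*\|\le D$ and $h(\hat x)-h(x^*)>\mu D^2/8$.

*Proof.* We have $\frac\mu2\|x^*\|^2\le h(x^*)\le h(x^\circ)\le\mu U$, so $\|x^*\|\le D$. In either case for $\hat x$, $h(\hat x)\ge1/(36K)>\frac54\mu U$. ∎

### 5.4 Proof of Theorem 2

*The bound $Q\ge Md$.* Answer every query with $\frac L2\|x\|^2$. Suppose that some component receives fewer than $d$ queries, and choose a unit vector $u$ orthogonal to them. Adding $\pm MLD\langle u,x\rangle$ to that component changes no answer and moves the minimizer to $\mp Du$. For one of the signs, the output has error at least $LD^2/2>\mu D^2/8$.

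*Parameters.* Suppose that (2) fails. Set

$$
K=\min\Big\{R+1,\Big\lceil\frac{18Q}{Md}\Big\rceil\Big\},\qquad U=K+\min\Big\{R,\Big\lfloor\frac{3Q}d\Big\rfloor\Big\}.
$$

Since $Q\ge Md$ and $R\ge1$, we have $K\le19\min\{R,Q/(Md)\}$ and $U\le22\min\{R,Q/d\}$. For small $c$, it follows that $45L_0KU<\kappa$. In particular, $\mu\le1$ and $K^2U\le(KU)^{3/2}\le\kappa^{3/2}$. For large $C$ we also have $U\le d\le Q$, and the dimension condition of Lemma 5 holds.

*The instance.* Arrange the components in $\lfloor M/2\rfloor\ge M/3$ pairs. Each pair will have its own vectors $v_1,\dots,v_K$. Put $z_0=1$ and $z_r=\langle v_r,x\rangle$, and call $\phi(z_{r-1}-z_r)$ *link $r$*. One component of the pair is $\mathcal L$ applied to the sum of the odd links. The other is $\mathcal L$ applied to the sum of the even links. An unpaired component is $\mathcal L0$.

*The adversary.* Each pair keeps a list of points, initially empty. Suppose that a pair has $k$ vectors at the start of a round. If $k<K$, call the owner of link $k+1$ *open*. Queries to the pair in this round are answered as follows.

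- Links $r\le k$ are evaluated exactly. Links $r\ge k+2$ are evaluated as $0$.
- Link $k+1$ is evaluated as $\phi(z_k)$, and each query to the open component is appended to the list.
- When the list reaches $\lfloor d/2\rfloor$ points, create $v_{k+1}$, with $P$ the projection onto their orthogonal complement, and empty the list. For the rest of the round, evaluate link $k+1$ exactly and record nothing.

All vectors created in one round come from the same $u_s$, namely the first one not used in an earlier round. This sharing is the source of the tradeoff. We stop the simulation if it would exceed $Q$ queries or $R$ rounds.

After the output, perform $K$ more steps, each with a new $u_s$. In each step, every pair with fewer than $K$ vectors creates its next vector from its current list and then empties the list.

Each creation during the run consumes $\lfloor d/2\rfloor\ge d/3$ queries. So there are at most $3Q/d$ such creations, and $U$ directions suffice.

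Let $X_s$ consist of the following points, restricted to norm at most $3\sqrt U$:

- all queries made before the round or step that uses $u_s$;
- all queries made in that round to components that are not open;
- the output, if $u_s$ is used after the run.

Because the algorithm is separated, $u_s$ can affect a query in its own round only after the queried component has filled its list. Hence $X_s$ and the projections used with $u_s$ are determined by $u_1,\dots,u_{s-1}$. Fix an outcome for which the conclusions of Lemma 5 hold.

*The answers are correct.* Consider a query $x$ in a round that its pair begins with $k$ vectors. If $\|x\|>3\sqrt U$, the value does not depend on the links. Otherwise:

- Links $r\le k$ were evaluated exactly.
- Link $k+1$ was either evaluated exactly, or $x$ was listed and so $\langle v_{k+1},x\rangle=0$.
- A link $r\ge k+2$ involves vectors created after this round, except that link $k+2$ also involves $v_{k+1}$. The owner of link $k+2$ is not open. So in every case $x\in X_s$ for the sources $u_s$ of both vectors. By item 2, $|z_{r-1}-z_r|\le\delta$, and the link equals $0$.

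*The instance is admissible.* The vectors of a pair come from distinct $u_s$. Put $v_0=0$. By (8),

$$
\textstyle\sum_r(v_{r-1}-v_r)(v_{r-1}-v_r)^\top\preceq16I.
$$

Each sum of links is therefore convex and $16$-smooth. At the origin, its value is at most $1/2$ and its gradient has norm at most $\sqrt3$. So Lemma 4 applies.

The average objective is $\mathcal LG$, where $G\ge0$ is the sum of all links divided by $M$. By item 1, every link vanishes at $x^\circ$.

*The output fails.* If $K=R+1$, no pair completes its $K$ vectors during the run. Otherwise at most $3Q/(dK)\le M/6$ pairs do. Thus at least $M/6$ pairs create $v_K$ after the output $\hat x$.

If $\|\hat x\|^2<8U$, item 2 gives $z_K(\hat x)\le\delta/2$ for these pairs, and (7) gives $G(\hat x)\ge1/(36K)$. By Lemma 6, the algorithm fails on a valid instance, which is a contradiction. ∎

### 5.5 Proof of Theorem 3

As above, $Q\ge Md$. Put $K=U=\lceil5Q/(Md)\rceil\le6Q/(Md)$. If $Q<cMd\sqrt\kappa$ with $c$ small, then $45L_0K^2<\kappa$. For large $C$, the numerical conditions of Lemma 5 then hold.

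Divide the queries into $K$ consecutive stages of at most $\lfloor Md/4\rfloor$ queries each. This is possible because $\lfloor Md/4\rfloor\ge Md/5$ for large $d$.

At the end of stage $r$, choose a set $\mathcal S_r$ of $\lceil M/2\rceil$ components that each received at most $d/2$ queries in that stage. For $j\in\mathcal S_r$, create $v_{j,r}$ from $u_r$, orthogonal to those queries. Let $\bar v_r$ be the mean of these vectors. Put $z_0=1$, $z_r=\langle\bar v_r,x\rangle$ and $w=M/\lceil M/2\rceil\le2$. Define $f_j=\mathcal LG_j$, where

$$
G_j(x)=\sum_{r=1}^K\Big(\phi(z_{r-1})+w\,\mathbf 1_{j\in\mathcal S_r}\big[\phi(z_{r-1}-\langle v_{j,r},x\rangle)-\phi(z_{r-1})\big]\Big).
$$

During stage $r$, evaluate the earlier summands exactly, summand $r$ as $\phi(z_{r-1})$, and the later summands as $0$. These answers depend only on $u_1,\dots,u_{r-1}$.

Let $X_r$ contain the queries of stages $1,\dots,r$, and also the output when $r=K$, restricted to norm at most $3\sqrt U$. Fix an outcome as in Lemma 5. Its conclusions, and (8), pass to the means $\bar v_r$.

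The answers are correct. Summand $r$ is correct by orthogonality, and the later summands vanish by item 2.

By (8), each $G_j$ is smooth with constant at most $4+2\cdot16=36$, so Lemma 4 applies. The average of the $G_j$ is

$$
G(x)=\sum_{r=1}^K\frac1{|\mathcal S_r|}\sum_{j\in\mathcal S_r}\phi(z_{r-1}-\langle v_{j,r},x\rangle)\ \ge\ \sum_{r=1}^K\phi(z_{r-1}-z_r).
$$

This function is convex and nonnegative, and it vanishes at $x^\circ$. Hence $h=\mathcal LG$ is $\mu$-strongly convex. If $\|\hat x\|^2<8U$, then item 2 and (7) give $G(\hat x)\ge1/(6K)$. Lemma 6 gives a contradiction. ∎

## 6 Conclusion

For convex components, one function value per table entry is enough to replace random sampling in accelerated variance reduction. For separated deterministic algorithms in high dimension, the remaining cost is the tradeoff $QR\gtrsim Md\kappa$, which is tight up to logarithms. Without convexity of the components, the deterministic gain disappears.

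We have not settled the following. With unrestricted local computation, a factor of at most $\sqrt{\min\{m,n\}}$, up to logarithms, separates Corollary 1 from Remark 2. The condition $d\gtrsim\kappa^{3/2}\log Q$ may be stronger than necessary. Our lower bounds also do not address randomized algorithms, or the factor $\log(1/\epsilon)$ in the strongly convex rate.

## Appendix A. Technical Proofs

### A.1 Proof of Lemma 2 for Local Improvements

Stack the agents' vectors, with inner product $\langle a,b\rangle=\frac1n\sum_i\langle a_i,b_i\rangle$. Let $\Pi$ be the averaging projection, and let $\Pi_\perp=I-\Pi$. A superscript $t$ marks a value after $t$ rounds. The means $\bar x^t$ and $b^t$ belong to the round that starts at time $t$. Write $\operatorname{av}_t$ for the average over the $T$ steps of that round, and $\operatorname{av}$ for the average over all $T^2$ steps.

Put $H_i=F_{(i)}-\ell^0_{(i)}\ge0$. Then

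$$
\Psi(z)\ge\frac\lambda2\|z\|^2,\qquad S=\min\Big(\frac1n\sum_iH_i+\Psi\Big).
$$

*Step 1: energy balance.* After the update of $p_i$, the point $x_i$ minimizes the new $\Phi_i$. That update therefore changes $\min\Phi_i$ by at least

$$
\frac\lambda T\langle x_i-a_i,x_i\rangle=\frac\lambda{4T}\big(\|2x_i-a_i\|^2-\|a_i\|^2\big).
$$

Lemma 1 applies to the refresh that follows, with $\Omega'=\Phi_i-\ell_{(i)}$. Let $E=\frac1n\sum_i(F_{(i)}-\ell_{(i)})(x_i)$, evaluated before this refresh. Summing over a round gives

$$
V^{t+1}-V^t\ge\frac\lambda4\big(\operatorname{av}_t\|2x-a^t\|^2-\|a^t\|^2\big)+\frac T{2\theta}\operatorname{av}_t(E-3\eta)_+. \tag{9}
$$

The map $2\Pi-I$ is an isometry, so $\|a^{t+1}\|^2=\|b^t\|^2\le\operatorname{av}_t\|2x-a^t\|^2$. Hence $V^t-\frac\lambda4\|a^t\|^2$ starts at $0$ and is nondecreasing.

Put $W=\max_tV^t\ge0$ and $\omega=\sqrt{4W/\lambda}$. From (9) and $T^2\ge\theta$,

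$$
\|a^t\|\le\omega,\qquad\operatorname{av}_t\|2x-a^t\|^2\le\omega^2,\qquad\operatorname{av}E\le2W+3\eta. \tag{10}
$$

Between any moment of a round and the end of that round, $V$ falls by at most $\frac\lambda4\|a^t\|^2\le W$. So $V\le2W$ at all times.

*Step 2: the multipliers.* By (10), $\operatorname{av}_t\|x\|\le\omega$ and $\operatorname{av}_t\|x-a^t\|\le\omega$. Thus $\|p-p^t\|\le\lambda\omega$ throughout the round.

We have $p^{t+1}-p^t=\frac\lambda2(b^t-a^t)$ and $a^{t+1}=(2\Pi-I)b^t$. Therefore

$$
\Pi p^t=\frac\lambda2\Pi a^t,\qquad\Pi_\perp\bar x^t=\frac12\Pi_\perp(a^t-a^{t+1}). \tag{11}
$$

Write $\langle p,x\rangle=\langle p-p^t,x\rangle+\langle\Pi p^t,x\rangle+\langle p^t,\Pi_\perp x\rangle$. The first two terms average to at least $-\lambda\omega^2$ and $-\lambda\omega^2/2$. By (11), $p^0=0$ and summation by parts, the third averages to

$$
\frac1{2T}\sum_{t=1}^{T-1}\langle p^t-p^{t-1},\Pi_\perp(a^t-a^T)\rangle\ge-\lambda\omega^2 .
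$$

Hence $\operatorname{av}\langle p,x\rangle\ge-\frac52\lambda\omega^2=-10W$.

*Step 3: $W$ controls the slack.* Just before each refresh,

$$
\frac1n\sum_i(H_i+\Psi)(x_i)=V+E-\langle p,x\rangle .
$$

Let $\xi_i=\operatorname{av}x_i$ and $\xi=\frac1n\sum_i\xi_i$. Convexity and Steps 1 and 2 give

$$
\frac1n\sum_i(H_i+\Psi)(\xi_i)\le14W+3\eta.
$$

The second identity in (11) telescopes, so $\frac1n\sum_i\|\xi_i-\xi\|^2\le\omega^2/(4T^2)$. Apply (4) to each $H_i$ and Jensen's inequality to $\Psi\ge0$:

$$
S\le\frac1n\sum_iH_i(\xi)+\Psi(\xi)\le2(14W+3\eta)+\frac{\bar LW}{\lambda T^2}\le29W+6\eta .
$$

*Step 4: the returned table.* Choose $t$ with $V^t=W$, and let $\bar p$ be the mean of the $p_i^t$. By (10) and (11), $\|\bar p\|\le\lambda\omega/2$. The definition of $V$ gives $(\ell^t-\ell^0+\Psi)(z)+\langle\bar p,z\rangle\ge W$ for all $z$. Consequently

$$
\Big(\frac{\ell^0+\ell^t}2+\Omega\Big)(z)-\Gamma(\ell^0)\ \ge\ \frac12\Big(W-\langle\bar p,z\rangle+\frac\lambda2\|z\|^2\Big)\ \ge\ \frac12\Big(W-\frac{\lambda\omega^2}8\Big)=\frac W4 .
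$$

Thus $S'\le S-W/4\le S-(S-6\eta)/116$. ∎

### A.2 Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* On $\|x\|^2\le9U$, we have $|G|=\mathcal O(U)$ and $\|\nabla G\|=\mathcal O(\sqrt U)$. The first and second derivatives of $\chi(\|x\|^2/U)$ are $\mathcal O(U^{-1/2})$ and $\mathcal O(U^{-1})$. So the first term of $\mathcal LG$ is $C_1$-smooth for an absolute constant $C_1\ge1$.

The function $(\|x\|-\sqrt{2U})_+^2$ is convex and $2$-smooth, so we may take $L_0=3C_1+1$. Its Hessian is at least $I$ where $\|x\|^2\ge8U$.

Now let $G$ be convex. Where $\|x\|^2<8U$, the cutoff equals $1$, so the first two terms of $\mathcal LG$ are convex. Elsewhere, the Hessian of the second term dominates that of the first. Their sum has a Lipschitz gradient and an almost everywhere positive semidefinite Hessian, so it is convex. ∎

*Proof of Lemma 5.* Condition on $u_1,\dots,u_{s-1}$, and let $v$ be created from $u_s$ with $k=\operatorname{rank}P\ge d/2$. Then $v$ is centered Gaussian with covariance at most $(4/d)I$. Moreover, $k\langle v,u_s\rangle$ is chi-square with $k$ degrees of freedom, and $\|v\|^2\le2\langle v,u_s\rangle$.

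A chi-square variable $Z$ with $k$ degrees of freedom satisfies $\Pr(|Z/k-1|>t)\le2e^{-kt^2/8}$ for $0<t\le1$. So each of the bounds

$$
|\langle v,u_s\rangle-1|\le\delta/6,\qquad\|u_1+\dots+u_s\|^2\le2s
$$

fails with probability at most $2e^{-c'd/K^2}$, for an absolute constant $c'>0$. The first bound implies $\|v\|^2\le3$.

Next consider the inner product of $v$ with any one of the following:

- a point of $X_s$;
- a vector created from an earlier $u_{s'}$;
- the sum $u_1+\dots+u_{s-1}$;
- the sum $u_{s+1}+\dots+u_U$.

Condition on $u_1,\dots,u_{s-1}$ in the first three cases, and on $u_1,\dots,u_s$ in the last. The inner product is then centered Gaussian. Its variance is at most $36U/d$ whenever the conditioned vector obeys its norm bound. So it exceeds $\delta/6$ in absolute value with probability at most $2e^{-c'd/(K^2U)}$, after decreasing $c'$.

There are $\mathcal O(Q^4)$ events in total. For large $C_2$, a union bound shows that with positive probability none of them fails. Items 1–3 follow, since $\langle v,x^\circ\rangle$ is the sum of $\langle v,u_s\rangle$ and two of the inner products above. ∎

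### A.3 Proofs of the Corollaries

*Corollary 1.* Apply Theorem 1(b) with accuracy $\mu D^2/8$, so that $A=8\kappa\ge\theta$. By strong convexity, the output lies within $D/2$ of $x^*$.

Since $\theta\le d$, one run costs $\mathcal O(md\sqrt{\kappa/\theta}\,\log2\theta)$ queries per agent and $\mathcal O(\sqrt\kappa\log2\theta)$ rounds. Also,

$$
md\sqrt{\kappa/\theta}\le\max\{d\sqrt{m\kappa},\ m\sqrt{d\kappa},\ md\}.
$$

Restart $\mathcal O(\log(2+D^2/\epsilon))$ times, halving $D$ each time. Finally, $m\sqrt{d\kappa}$ is at most $d\sqrt{m\kappa}$ if $m\le d$, and at most $md$ if $\kappa\le d$. ∎

*Corollary 2.* Inequality (2) implies $R^2\ge c\kappa$, $QR\ge cMd\kappa$ and $Q^2\ge cMd^2\kappa$. Together with $Q\ge Md$, this proves necessity.

Conversely, suppose that (3) holds. Apply Theorem 1(a) with $A=8\kappa$ and

$$
\theta=\big\lceil\min\{M,\ \kappa,\ R^2/\kappa\}\big\rceil\le\min\{M,d\}.
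$$

Up to a factor $\mathcal O(\log2\theta)$, the number of rounds is $\sqrt{\theta\kappa}\le\sqrt2R$. Up to the same factor, the number of queries is

$$
Md\sqrt{\kappa/\theta}\le\max\{d\sqrt{M\kappa},\ Md,\ Md\kappa/R\}\le Q.\qquad ∎
$$
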